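\documentclass[journal,comsoc]{IEEEtran}

\usepackage{amsmath,amssymb,array}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\bm}[1]{{\boldsymbol{#1}}}

\begin{document}

\title{A Counting Proof of the Capacity Region of the Frame-Synchronized Input-Queued Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an input-queued switch in which every input-output pair receives one packet per frame of $T$ slots, and undelivered packets expire when their frame ends. Deng, Wong, Chen, Han and Hou proved that the feasible timely throughputs are exactly the doubly substochastic matrices with entries at most $1/T$. Their proof rests on two imported results, a description of the extreme points of this polytope and K\H{o}nig's edge-coloring theorem. We give a self-contained proof of the full theorem in which one short induction replaces both. The induction shows that a nonnegative integer matrix can be split evenly into any number of parts, a statement due to de Werra. Its only step is to remove one packet, split the rest, and find a usable part by adding up rows and columns. The proof needs no alternating paths or cycles, flows, convexity or potential function, and the policy it produces is deterministic.
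\end{abstract}

\section{Introduction}
An input-queued switch moves packets along one matching between its inputs and outputs in each slot. When packets may wait indefinitely, the throughput is limited only by the load on each port \cite{mckeown}. When packets have deadlines, the relevant measure is the \emph{timely throughput} \cite{hou}, the rate of deliveries made in time.

Deng, Wong, Chen, Han and Hou \cite{source} determined the capacity region for frame-synchronized traffic, in which each input-output pair receives one packet in every frame of $T$ slots. A nonnegative rate matrix is feasible if and only if its row and column sums are at most $1$ and its entries are at most $1/T$ \cite[Theorem~2]{source}.\footnote{Statements in \cite{source} are numbered as in its arXiv version.} Later work gave sufficient conditions for lossless delivery of flows with other periods and offsets \cite{li}.

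The substance of the theorem is achievability, which raises two questions:
\begin{itemize}
\item Which packets should be served in each frame? In \cite{source} this is answered by a convex-hull theorem of Deng and Lin \cite{denglin}, which builds on \cite{watkins}.
\item In which slots should they be served? This is answered by the matrix form \cite[Theorem~4.4.3]{brualdi} of K\H{o}nig's edge-coloring theorem \cite{konig}.
\end{itemize}

In this paper, we answer both with one counting argument. Table~\ref{tab:summary} compares the ingredients, and the proof runs as follows:
\begin{itemize}
\item Lemma~\ref{lem:split} splits a nonnegative integer matrix into $m$ parts as evenly as possible. To prove it, we lower one entry by one and split the result by induction. At most one part is spoiled by the missing unit. We keep another part and split what remains into $m-1$ parts.
\item Theorem~\ref{thm:capacity} follows by splitting the demand into frames and each frame into slots.
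\end{itemize}

We remark that the statement of Lemma~\ref{lem:split} is known. It is de Werra's theorem on balanced edge colorings of bipartite multigraphs \cite{dewerra71} (see also \cite[Theorem~2.1]{br}), and dividing a load into days and then into periods is classical in timetabling \cite{dewerra85}. Our contribution is the counting proof of the lemma, which we have not seen elsewhere, and the resulting proof of the capacity theorem.

The closest earlier argument that we know is Rizzi's proof of K\H{o}nig's theorem \cite{rizzi}. He deletes both ends of an edge in a regular bipartite graph, restores regularity with a few artificial edges, colors by induction, and keeps a color class with no artificial edge. The idea of keeping an unspoiled class from a smaller instance is his; a related pigeonhole step appears in \cite{alon}. Our reduction removes one unit and adds nothing. It needs no regularity and controls the individual entries, which is why it also answers the first question above.

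\begin{table*}[t]
\centering
\caption{Ingredients of three routes to the capacity region, including the proofs of their auxiliary results.}
\label{tab:summary}
\begin{tabular}{|l|c|c|c|}
\hline
Route & Auxiliary results & Paths or cycles & Further device \\ \hline
Proof in \cite{source} & Convex-hull theorem and K\H{o}nig's theorem & Yes & Extreme points \\ \hline
Even splitting, proved by recoloring & Two-part case, then general case & Yes & Potential function \\ \hline
Even splitting, proved by counting (Sec.~\ref{sec:main}) & One lemma & No & One double count \\ \hline
\end{tabular}
\end{table*}

\emph{Notation.} We write $[n]=\{1,\dots,n\}$. Matrices are $N\times N$ and appear in bold. A \emph{line} is a row or a column, and $|\bm{A}|$ is the sum of all entries of $\bm{A}$.

\section{System Model and Problem Formulation}

\subsection{System Model}
The model is that of \cite{source}, with arbitrary positive integers $N$ and $T$.

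\textbf{Input-Queued Switch.}
There are $N$ inputs and $N$ outputs. Packets going from input $i$ to output $j$ wait in the virtual output queue VOQ$(i,j)$.

\textbf{Traffic Pattern.}
The slots $1,2,\dots$ are grouped into consecutive frames of $T$ slots. Each VOQ receives one packet at the start of each frame, and loses it if it is still waiting when the frame ends.

\textbf{Scheduling Policy.}
A \emph{matching} is a $\{0,1\}$ matrix with all line sums at most $1$. A policy chooses a matching $\bm{M}$ in every slot, possibly at random. Each VOQ$(i,j)$ with $M_{i,j}=1$ then delivers its packet, if it has one.

\subsection{Problem Formulation}
Let $D_{i,j}(t)$ be the number of packets that VOQ$(i,j)$ delivers in the first $t$ slots. A nonnegative real matrix $\bm{R}$ is \emph{feasible} if some policy satisfies
\begin{equation}\label{equ:feasible}
\liminf_{t\to\infty}\frac{\mathbb{E}[D_{i,j}(t)]}{t}\ge R_{i,j},\quad \forall i,j\in[N].
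\end{equation}
The problem is to determine the set $\mathcal{R}(T)$ of feasible matrices, called the \emph{capacity region}.

\section{A Counting Proof of the Capacity Region Characterization}\label{sec:main}
We begin with the only definition and the only lemma that the proof needs.

\begin{definition}
Let $m\ge1$. An \emph{even $m$-split} of an integer $s\ge0$ is a list of $m$ integers that sum to $s$ and differ pairwise by at most one. An \emph{even $m$-split} of a nonnegative integer matrix $\bm{A}$ is a list of $m$ matrices, its \emph{parts}, that gives an even $m$-split of every entry and every line sum of $\bm{A}$.
\end{definition}

If $s=qm+r$ with $0\le r<m$, an even $m$-split of $s$ consists of $r$ copies of $q+1$ and $m-r$ copies of $q$, so it is unique up to order. We call the values in it, $\lfloor s/m\rfloor$ and $\lceil s/m\rceil$, the \emph{shares} of $s$.

\begin{lemma}\label{lem:split}
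For every $m\ge1$, every nonnegative integer matrix $\bm{A}$ has an even $m$-split.
\end{lemma}
\begin{IEEEproof}
We use induction on $m+|\bm{A}|$. If $m$ divides every entry, take $m$ copies of $\bm{A}/m$. Assume otherwise, so that $m\ge2$.

Call a matrix \emph{fair} if each of its entries and line sums is a share of the corresponding number of $\bm{A}$. It suffices to find one fair matrix $\bm{B}$. Indeed, removing one term from the even $m$-split of a number leaves the even $(m-1)$-split of what remains. So we can complete $\bm{B}$ by an even $(m-1)$-split of $\bm{A}-\bm{B}$, which exists by induction.

Choose an entry not divisible by $m$. If some line has a sum not divisible by $m$, choose the entry in such a line. Lower this entry by one and, by induction, take an even $m$-split of the result. We claim that at most one of its parts is unfair. As $m\ge2$, this will finish the proof.

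If $m\nmid s$, every share of $s-1$ is a share of $s$. Fairness can therefore fail only on the row or the column of the chosen entry, and only if the sum $s$ of that line in $\bm{A}$ is divisible by $m$. On such a line, exactly one part is \emph{short}, with sum $s/m-1$, and the others have sum $s/m$. This proves the claim unless both the row and the column are of this kind.

In that case, by our choice of entry, $m$ divides every line sum of $\bm{A}$. Adding up by rows, the part that is short on the row has total $|\bm{A}|/m-1$, and every other part has total $|\bm{A}|/m$. Adding up by columns, the part that is short on the column also has total $|\bm{A}|/m-1$. So they are the same part.
\end{IEEEproof}

We now obtain the capacity region by splitting twice.

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{thm:capacity}
Under frame-synchronized traffic, $\mathcal{R}(T)$ consists exactly of the real matrices $\bm{R}$ with
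\begin{subequations}\label{equ:region}
\begin{align}
&\sum_{i=1}^N R_{i,j}\le1,\quad \forall j\in[N],\\
&\sum_{j=1}^N R_{i,j}\le1,\quad \forall i\in[N],\\
&0\le R_{i,j}\le 1/T,\quad \forall i,j\in[N].
\end{align}
\end{subequations}
\end{theorem}
\begin{IEEEproof}
In $t$ slots, a port handles at most $t$ packets and a VOQ receives at most $\lceil t/T\rceil$. Taking expectations, dividing by $t$ and letting $t\to\infty$ shows that \eqref{equ:region} is necessary.

Conversely, let $\bm{R}$ satisfy \eqref{equ:region}. For $m\ge1$, define
\begin{equation}\label{equ:demand}
A_{i,j}=\lfloor mTR_{i,j}\rfloor .
\end{equation}
The matrix $\bm{A}$ has entries at most $m$ and line sums at most $mT$. We schedule a \emph{batch} of $m$ frames with Lemma~\ref{lem:split}:
\begin{itemize}
\item Take an even $m$-split $\bm{B}_1,\dots,\bm{B}_m$ of $\bm{A}$. Each $\bm{B}_f$ is a $\{0,1\}$ matrix with line sums at most $T$.
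\item Take an even $T$-split of each $\bm{B}_f$. Its parts have line sums at most $1$, so they are matchings. Use them in the $T$ slots of the $f$-th frame of the batch.
\end{itemize}
Since $\bm{B}_f$ is a $\{0,1\}$ matrix, no VOQ is selected twice in a frame. Every selection thus delivers a packet, and VOQ$(i,j)$ delivers exactly $\lfloor mTR_{i,j}\rfloor$ packets in the batch.

Run the batches $m=1,2,3,\dots$ in turn. Suppose that $n$ of them are complete at the end of slot $t$, so that $n\le\sqrt{2t}$. Measured against rate $R_{i,j}$, each complete batch loses less than one packet. The unfinished batch loses at most $(n+1)TR_{i,j}\le n+1$. Hence
\[
D_{i,j}(t)\ \ge\ tR_{i,j}-(2n+1)\ \ge\ tR_{i,j}-2\sqrt{2t}-1,
\]
which gives \eqref{equ:feasible}.
\end{IEEEproof}

The proof is now complete. We add three remarks, on which it does not depend.

\subsection{Comparison with Earlier Proofs}
The convex-hull theorem used in \cite{source} says that every solution of \eqref{equ:region} is a convex combination of solutions with entries in $\{0,1/T\}$. Its proof \cite{denglin} invokes the fact that a compact convex set is the hull of its extreme points. It then traces a chain of entries strictly between $0$ and $1/T$, and perturbs the matrix along the resulting cycle or path. Total unimodularity or dependent rounding \cite{gandhi} can replace that argument, but the packets chosen for a frame must then still be assigned to slots. For this, \cite{source} uses K\H{o}nig's theorem: a $\{0,1\}$ matrix with line sums at most $T$ is a sum of $T$ matchings.

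Both results are by-products here. K\H{o}nig's theorem is the second split. The first split writes $\bm{A}/(mT)$ as the average of the matrices $\bm{B}_f/T$. Letting $m\to\infty$ gives the convex-hull theorem, because the hull of a finite set is closed.

One could also combine our proof of Theorem~\ref{thm:capacity} with a standard proof of Lemma~\ref{lem:split}. The standard proofs use integral flows or recoloring. The recoloring method first balances two parts along alternating trails or even cycles. It then chooses $m$ parts minimizing a measure of imbalance, and checks that rebalancing an uneven pair would lower that measure; see \cite{bs} and \cite[Sec.~3.3.1]{bpsu} for recent instances. Our induction dispenses with both stages. It treats all $m\ge2$ alike and never exchanges entries between two given parts.

\subsection{The Special Case of Rational Rates}
If $\bm{R}$ satisfies \eqref{equ:region} and $mT\bm{R}$ is an integer matrix, nothing is lost in \eqref{equ:demand}. Repeating batch $m$ then achieves $\bm{R}$ with period $mT$. For example, take $T=2$ and
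\[
\bm{R}=\frac1{10}\begin{pmatrix}5&4&1\\4&5&1\\1&1&1\end{pmatrix}.
\]
This matrix is used in \cite{source} to show that the bound $1/T$ can prevent completion to a doubly stochastic matrix. Our argument needs no completion. An even $5$-split of $10\bm{R}$ consists of
\[
\begin{pmatrix}1&0&1\\1&1&0\\0&1&0\end{pmatrix},\
\begin{pmatrix}1&1&0\\0&1&1\\1&0&0\end{pmatrix},\
\begin{pmatrix}1&1&0\\1&1&0\\0&0&1\end{pmatrix},
\]
and two copies of the last matrix with its $(3,3)$ entry set to $0$. Each of the five is served in one frame.

\subsection{Computing the Schedule}
We make no claim that the policy in Theorem~\ref{thm:capacity} runs in polynomial time, since the induction branches and the batches grow. For efficient scheduling, \cite{source} gives the $T$-MWM policy. Its combinatorial step \cite[Theorem~3]{source} also follows from our lemma.

\begin{corollary}\label{cor:mwm}
The sums of $T$ pairwise disjoint matchings are exactly the $\{0,1\}$ matrices $\bm{C}$ with line sums at most $T$. Thus every linear weight has the same maximum over the two sets. Given $\bm{C}$, the nonempty matchings can be found in $O(N^5)$ arithmetic operations.
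\end{corollary}
\begin{IEEEproof}
Such a sum is clearly a $\{0,1\}$ matrix with line sums at most $T$. For the converse, note that the induction in Lemma~\ref{lem:split} does not branch when $m=2$, because $\bm{A}-\bm{B}$ is its own $1$-split. It then takes $O(N^2)$ operations for each unit removed.

Start with $\min\{T,N\}$ empty matchings and insert the ones of $\bm{C}$ one at a time. When $(i,j)$ is inserted, some matching misses row $i$ and some matching misses column $j$. If one matching misses both, add $(i,j)$ to it. Otherwise, two such matchings and the new entry add up to a matrix with line sums at most $2$ and total at most $2N$. Replace the two matchings by an even $2$-split of this matrix. There are at most $N^2$ insertions, each costing $O(N^3)$. The final matchings sum to $\bm{C}$ and are therefore disjoint. If $T>N$, the other $T-N$ matchings are empty.
\end{IEEEproof}

The edge-coloring algorithm of \cite{cole}, used in \cite{source}, is much faster. We leave the linear program and the Lyapunov analysis behind $T$-MWM as they are.

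\section{Conclusion}
We have derived the capacity region of the frame-synchronized input-queued switch, for all $N$ and $T$ and including its boundary, from one induction and one double count. The same lemma selects the packets of each frame and assigns them to slots. The argument relies on all VOQs sharing the same frames. It would be interesting to know whether a similar induction applies when their frames are offset.

\begin{thebibliography}{99}

\bibitem{mckeown}
N.~McKeown, A.~Mekkittikul, V.~Anantharam, and J.~Walrand, ``Achieving 100\% throughput in an input-queued switch,'' \emph{IEEE Trans. Commun.}, vol.~47, no.~8, pp.~1260--1267, 1999.

\bibitem{hou}
I.-H. Hou, V.~Borkar, and P.~R. Kumar, ``A theory of QoS for wireless,'' in \emph{Proc. IEEE INFOCOM}, 2009.

\bibitem{source}
L.~Deng, W.~S. Wong, P.-N. Chen, Y.~S. Han, and H.~Hou, ``Delay-constrained input-queued switch,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~36, no.~11, pp.~2464--2474, 2018; arXiv:1809.02826.

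\bibitem{li}
M.~Li, L.~Deng, and Y.~S. Han, ``An input-queueing TSN switching architecture to achieve zero packet loss for timely traffic,'' arXiv:2206.09759, 2022.

\bibitem{denglin}
L.~Deng and Q.~Lin, ``Convex set of doubly substochastic matrices,'' arXiv:1711.06818, 2017.

\bibitem{watkins}
W.~Watkins and R.~Merris, ``Convex sets of doubly stochastic matrices,'' \emph{J. Combin. Theory Ser. A}, vol.~16, no.~1, pp.~129--130, 1974.

\bibitem{brualdi}
R.~A. Brualdi and H.~J. Ryser, \emph{Combinatorial Matrix Theory}. Cambridge University Press, 1991.

\bibitem{konig}
D.~K\H{o}nig, ``\"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre,'' \emph{Math. Ann.}, vol.~77, pp.~453--465, 1916.

\bibitem{dewerra71}
D.~de~Werra, ``Balanced schedules,'' \emph{INFOR}, vol.~9, no.~3, pp.~230--237, 1971.

\bibitem{br}
A.~Bahmanian and C.~Rodger, ``Multiply balanced edge colorings of multigraphs,'' arXiv:1710.03836.

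\bibitem{dewerra85}
D.~de~Werra, ``An introduction to timetabling,'' \emph{European J. Oper. Res.}, vol.~19, no.~2, pp.~151--162, 1985.

\bibitem{rizzi}
R.~Rizzi, ``K\"onig's edge coloring theorem without augmenting paths,'' \emph{J. Graph Theory}, vol.~29, no.~2, p.~87, 1998.

\bibitem{alon}
N.~Alon, ``A simple algorithm for edge-coloring bipartite multigraphs,'' \emph{Inform. Process. Lett.}, vol.~85, no.~6, pp.~301--302, 2003.

\bibitem{gandhi}
R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan, ``Dependent rounding and its applications to approximation algorithms,'' \emph{J. ACM}, vol.~53, no.~3, pp.~324--360, 2006.

\bibitem{bs}
A.~Bahmanian and M.~\v{S}ajna, ``Decomposing complete equipartite multigraphs into cycles of variable lengths: the amalgamation-detachment approach,'' arXiv:1909.09644.

\bibitem{bpsu}
I.~I. Bogdanov, F.~Petrov, A.~Sadovnichiy, and F.~Ushakov, ``Biregular bipartite multigraphs and matchings in tensor products of bipartite graphs,'' arXiv:2603.18253, 2026.

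\bibitem{cole}
R.~Cole, K.~Ost, and S.~Schirra, ``Edge-coloring bipartite multigraphs in $O(E\log D)$ time,'' \emph{Combinatorica}, vol.~21, no.~1, pp.~5--12, 2001.

\end{thebibliography}

\end{document}
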